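# The Time Cost of Stealthy Model-free False Data Injection: Tight Small-Noise Bounds for Stable Linear, Analytic and Smooth Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows a plant can move it along its output-nulling dynamics without affecting the monitored sensors. An adversary without the model must probe first, and probing can be detected. We determine how much time this costs. We consider stable plants with bounded injections, Gaussian measurement noise of level $\sigma$, no process noise, and a regular family of undetectable inputs. The adversary knows the class of plants but not the plant. It must make an unmonitored output, which it can measure, follow a finite trajectory of sufficiently small but fixed size. The whole monitored record, probing included, must stay within Kullback–Leibler divergence $\epsilon$ of its nominal law. For fixed $\epsilon\le1$ and $\sigma\to0$, the minimax duration of the attack is of order $\log^2(1/\sigma)/\epsilon$ for linear plants, $\log^4(1/\sigma)/\epsilon$ for analytic plants, and $\sigma^{-2/s}/\epsilon$ for plants with $s\ge2$ bounded derivatives. The bounds match up to constant factors, and a $\chi^2$ detector enforces the same orders in $\sigma$. For generic linear finite-memory plants with more attack channels than sensors, we also find the exact leading constant for the task of making one injection of fixed size.

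## I. Introduction

False data injection (FDI) is a basic threat to networked control systems. The most damaging FDI attacks change the physical state while the monitored signals keep their nominal behavior [2], [3]. Their classical constructions use the plant model, so it matters how much protection an operator gets from keeping the model secret.

### A. Motivation

Luo, Fang, He, Zhao and Paccagnan [1] propose an attack that needs no model. It probes a stable, possibly nonlinear plant with a bounded signal and uses zeroth-order feedback to steer an output toward a chosen trajectory. They discuss a Kullback–Leibler (KL) stealth constraint but leave attack design under detector constraints open.

That constraint creates a circular difficulty. A large injection is invisible only if it is accurate to about the noise level. Such accuracy can be learned only from large injections, which must themselves be invisible. This raises three questions. Can the whole process be hidden from every detector? How long must it take? Does nonlinearity change the answer?

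### B. Contributions

We answer these questions in the small-noise limit for stable plants with Gaussian measurement noise and a regular family of undetectable inputs (Assumptions 1–3). Table I gives the result.

**Table I. Duration of an $\epsilon$-stealthy tracking attack as $\sigma\to0$**

| Plant class | Model known | Model unknown (minimax) |
|---|---|---|
| Linear | $O(1)$ | $\Theta(\log^2(1/\sigma)/\epsilon)$ |
| Analytic | $O(1)$ | $\Theta(\log^4(1/\sigma)/\epsilon)$ |
| $C^s$, $s\ge2$ | $O(1)$ | $\Theta(\sigma^{-2/s}/\epsilon)$ |

- We give one model-free scheme that attains all three rates. It is stealthy against a detector that knows the plant and the algorithm and watches forever (Theorem 1).
- We prove matching lower bounds for all adaptive randomized attacks. They hold even if the only unknown is a small perturbation of one sensor map, and a $\chi^2$ test enforces their order in $\sigma$ (Theorem 2).
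- We treat generic linear plants with memory $\ell$, $q$ sensors and $p>q$ attack channels, where the adversary reads only those sensors. One injection of fixed size then takes time
$$(1+o(1))\,\frac q\epsilon\Big(\ell+\Big\lfloor \frac{q(\ell-1)}{p-q}\Big\rfloor\Big)^2\log^2\frac1\sigma$$
(Theorem 3).

### C. Paper organization

Section II reviews related works and Section III states the problem. Section IV designs the attack, Section V gives the lower bounds, and Section VI gives the exact constant. Sections VII and VIII discuss the results and conclude. The proofs are in the Appendix.

## II. Related works

For model-based attacks, Pasqualetti *et al.* [2] and Teixeira *et al.* [3] relate undetectability to zero dynamics. Bai *et al.* [4] measure stealth by KL divergence, and our Lemma 3 is a form of their second-moment bound. Khazraei and Pajic [5] study nonlinear plants under a bound on the total divergence, which is the criterion used here.

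For attacks that learn, Khojasteh *et al.* [6] and Rangi *et al.* [7] analyze an adversary that eavesdrops on a linear plant and then hijacks it. Its initial learning is passive and cannot be detected. Nonlinear plants and dynamic switching between exploration and exploitation are listed as open in [7]. The closest work we know is by Mattos *et al.* [8], who identify a plant actively under a threshold detector and observe that better knowledge permits larger probes. Their plant is linear and noise-free, stealth in the main learning phase is supported numerically, and noise and statistical detectors are left open.

Square-root laws govern covert communication [9], covert sensing and bandits [10], and covert control of a known Markov decision process [11]. The same mechanism produces the square in our rates. The work here is to find the quantity being squared, when the undetectable inputs must themselves be learned.

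We borrow several tools: pulse-position signaling [12], predictor–corrector continuation [13], local polynomial reproduction [14], Bayesian Cramér–Rao bounds [15], and the Schalkwijk–Kailath recursion [16] in its control form [17]. The logarithmic learning cost in the linear case parallels that of adaptive root finding [18].

## III. Problem formulation

### A. System dynamic model & adversary model

Consider the closed-loop plant
$$x_{k+1}=f(x_k)+\Gamma\theta_k,\qquad y_k=g(x_k)+\sigma d_k,\qquad z_k=h(x_k)+\sigma d_k',\tag{1}$$
with $x_0=0\in\mathbb R^n$. The maps $f,g,h$ vanish at $0$. As in [1], $\Gamma$ consists of $p$ columns of the identity and $\|\theta_k\|^2\le R$. The vectors $d_k,d'_k$, $k\ge1$, are independent and standard Gaussian. The detector reads $y_k\in\mathbb R^q$. The adversary reads $y_k$ and the target output $z_k\in\mathbb R^{q'}$.

An *attack* chooses $\theta_k$ from a private random seed and the readings up to time $k$. It has *duration* $T$ if $\theta_k=0$ for $k\ge T$. Fix constants $M\ge1$, $0<\mu<1$, $0<\kappa\le1$ and $0<\rho\le\sqrt R$.

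**Assumption 1 (stability).** Any two admissible input sequences satisfy
$$\|x_k-x_k'\|\le M\sum_{j<k}\mu^{k-1-j}\|\theta_j-\theta_j'\|.$$

The state therefore stays in the ball $\mathcal X$ of radius $M\sqrt R/(1-\mu)$. Put $L=\log(1/\sigma)$.

**Assumption 2 (regularity).** One of the following holds. Each case defines a number $N$.

- *Linear:* $f,g,h$ are linear with norms at most $M$. Set $N=L$.
- *Analytic:* $f,g,h$ extend holomorphically to the complex $1/M$-neighborhood of $\mathcal X$ and are bounded there by $M$. Set $N=L^2$.
- *Smooth:* $f,g,h$ have $C^s$ norms at most $M$ on the real $1/M$-neighborhood of $\mathcal X$, for an integer $s\ge2$. Set $N=\sigma^{-1/s}$.

Fix integers $H>H_0\ge1$. A *word* is a finite input $w=(\theta_0,\dots,\theta_{H-1})$. Let $x_k(w)$ be the state when $w$ is applied from rest and followed by zeros. Define
$$F(w)=\big((g(x_k(w)))_{k=1}^{H-1},\ x_H(w),\ (h(x_k(w)))_{k=1}^{H_0}\big)\in\mathbb R^{n_F}.$$
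A word with $F(w)=(0,0,\bar z)$ is *undetectable*. It produces the target trajectory $\bar z$, returns the plant to rest, and never affects $y$.

**Assumption 3 (regular undetectable inputs).** We have $DF(w)DF(w)^{\mathsf T}\succeq\kappa^2I$ for $\|w\|\le\rho$. The $n$-step observability matrix $\mathcal O$ of $(Df(0),Dg(0))$ satisfies $\mathcal O^{\mathsf T}\mathcal O\succeq\kappa^2I$.

**Remark 1.** If $p\ge q+q'$ and $H=H_0+n$, Assumption 3 holds for some $\kappa,\rho$ whenever the linearization at $0$ is generic. Observability is generic, and surjectivity of $DF(0)$ is generic as soon as it holds in one example. For an example, let $x^{(i)}_{k+1}=\theta^{(i)}_k$ for $i\le p$ and $x_{k+1}^{(i)}=x_k^{(i-1)}$ for $i>p$. Let $g$ read the first $q$ states and $h$ the next $q'$. The entries of $F(w)$ are then distinct entries of $w$.

### B. Problem formulation

Let $\mathcal C$ be the class of plants satisfying Assumptions 1–3 with fixed dimensions, constants and regularity type. Call a plant *interior* if the bound on $g$ in Assumption 2 and both inequalities in Assumption 3 are strict.

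Fix a target with $0<\|\bar z\|\le\kappa\rho/4$. An attack of duration $T$ *succeeds* if
$$\big\|(h(x_{k_0+k}))_{k=1}^{H_0}-\bar z\big\|\le\sigma L\quad\text{for some }k_0\le T-H_0 .$$
Let $\mathcal D$ be the KL divergence of the law of the infinite record $(y_k)_{k\ge1}$ from its law without attack. The attack is *$\epsilon$-stealthy* if $\mathcal D\le\epsilon$. By Pinsker's inequality, no detector's alarm probability then exceeds its false-alarm probability by more than $\sqrt{\epsilon/2}$.

Let $T^*(\sigma,\epsilon)$ be the least duration of an attack that is $\epsilon$-stealthy and succeeds with probability at least $1/2$ on every plant in $\mathcal C$. The attack may depend on $\mathcal C,\sigma,\epsilon,\bar z$, but not on the plant. For comparison, an adversary with the model finds an undetectable word by integrating $\dot w=DF(w)^+(0,0,\bar z)$ over unit time. It needs only $H$ steps.

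Below, $c$ and $C$ are positive constants that may change from line to line. In Sections IV–V and their proofs they do not depend on $\sigma$ or $\epsilon$.

## IV. Model-free attack strategy design

The adversary does not identify the plant. It follows one curve of undetectable words, $F(w)=(0,0,t\bar z)$, from $t=0$ to $t=1$. Each probe stays close enough to the curve to leave a trace of the order of the noise. That trace is hidden by secret timing.

### A. Preliminaries

The first tool predicts the next point of a curve with bounded error amplification.

**Lemma 1.** *Fix $\tau,\delta>0$. Consider curves $\gamma$ on $[0,\tau]$ with $\|\gamma'\|\le C$. In the three cases of Assumption 2, suppose respectively that they are affine, are holomorphic and bounded by $C$ on $|t|\le2\tau$, or satisfy $\|\gamma^{(s)}\|\le C$. For small $\sigma$ there are nodes $0=t_0<\dots<t_J=\tau$ with $J=O(N)$, and weights $\lambda_{ji}$, all independent of $\gamma$, such that for $j\ge1$*
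$$\sum_{i<j}\lambda_{ji}=1,\qquad\sum_{i<j}|\lambda_{ji}|\le2,\qquad\Big\|\gamma(t_j)-\sum_{i<j}\lambda_{ji}\gamma(t_i)\Big\|\le\delta\sigma .$$

The state $x_H$ is not measured, so the adversary works with
$$\Psi(w)=\big((g(x_k(w)))_{k=1}^{H+n-1},\ (h(x_k(w)))_{k=1}^{H_0}\big).$$
A *query* of $w$ occupies a frame of $2S$ steps, where $S\ge H+n$. The adversary draws a secret offset uniformly from $\{0,\dots,S-1\}$, injects $w$ there, and records the readings that correspond to $\Psi(w)$. A word of norm above $\rho$ is replaced by $0$. We measure the trace of a word by
$$A(w)=\sigma^{-1}\sum_{k\ge1}\|g(x_k(w))\| .$$

**Lemma 2.** *Let $\mu^S\le\sigma^6$, and let the attack inject adaptively chosen words $w^1,\dots,w^Q$ in $Q$ consecutive queries. The $j$-th reading is $\Psi(w^j)$ plus fresh $\mathcal N(0,\sigma^2I)$ noise plus $O(\sigma^6)$. For every event $\mathcal G$,*
$$\mathcal D\le\frac1S\sum_{j=1}^Q\mathbb E\big[1_{\mathcal G}\,e^{A(w^j)^2}\big]+CQ\big(\sigma^4+\sigma^{-2}\,\mathbb P(\mathcal G^c)\big).$$

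### B. Attack strategy design

Choose small constants $\tau,\delta$, with $1/\tau$ an integer, and a large constant $C_1$. The attack has one leg for each $\bar t=0,\tau,\dots,1-\tau$. A leg starts from a word $w_0$, which is $0$ in the first leg.

**Step 1: Estimate the Jacobian.** Query $w_0$, and each word obtained by adding $\sigma$ to one coordinate of $w_0$, $\lceil C_1L\rceil$ times. Form the finite-difference Jacobian $\hat J$ of $\Psi$ from the averages. Let the columns of $P$ be its $n_F$ leading right singular vectors.

**Step 2: Predict and correct.** For $j=1,\dots,J$, put $\tilde w_j=\sum_{i<j}\lambda_{ji}w_i$. Let $\hat\Psi_j$ be the average of $\lceil\delta^{-2}\rceil$ queries of $\tilde w_j$, and set
$$w_j=\tilde w_j-P(\hat JP)^+\big(\hat\Psi_j-(0,(\bar t+t_j)\bar z)\big).\tag{2}$$

**Step 3: Advance.** Start the next leg from $w_J$. After the last leg, query $w_J$ once and stop.

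### C. Performance analysis

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon\in(0,1]$. There are constants $\tau,\delta,C_1,C_2$, depending only on $\mathcal C$, such that the following holds for all small $\sigma$ with $S=\lceil C_2N/\epsilon\rceil$. On every plant in $\mathcal C$, the attack is $\epsilon$-stealthy, succeeds with probability at least $1-\sigma$, and has duration at most $CN^2/\epsilon$.*

Lemmas 1 and 2 and Theorem 1 are proved in Appendices A, B and C.

## V. Limits of every model-free attack

Define the residual energy $\mathcal E_T=\sigma^{-2}\sum_{k=1}^T\|g(x_k)\|^2$. Stealth bounds it from above.

**Lemma 3.** *Every $\epsilon$-stealthy attack satisfies $\mathbb E\,\mathcal E_T\le2\sqrt{qT\epsilon}+2\epsilon$ for all $T$.*

Ignorance of the model bounds it from below. Replace $g(x)$ by $g(x)+\sigma\Phi(x)b$, where $\Phi(x)\in\mathbb R^{q\times D}$ is bounded on $\mathcal X$. Let the entries of $b$ be independent with density $\cos^2(\pi b_i/2)$ on $[-1,1]$. Let $\mathcal F_k$ be generated by the seed and the readings before time $k$. Write
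$$\Phi_k=\Phi(x_k),\qquad V_k=\sum_{j<k}\Phi_j^{\mathsf T}\Phi_j,\qquad v_k=\operatorname{tr}\operatorname{Cov}(\Phi_kb\mid\mathcal F_k).$$

**Lemma 4.** *For every attack there is a random positive diagonal matrix $\Lambda$, with $\mathbb P(\Lambda_{ii}>u)\le\pi^2/u$ for all $u>0$, such that almost surely*
$$v_k\ge\operatorname{tr}\big(\Phi_k(\Lambda+V_k)^{-1}\Phi_k^{\mathsf T}\big),\qquad\sum_{k\le T}v_k\ge\log\det\big(I+\Lambda^{-1/2}V_{T+1}\Lambda^{-1/2}\big).\tag{3}$$

These bounds hold along each sample path. They therefore apply to the probes actually used, however those were randomized.

**Theorem 2.** *Let $(f,g,h)$ be an interior plant of $\mathcal C$, and fix $r>0$ and $\alpha\in(0,1)$. There are $c,c'>0$ and, for each small $\sigma$, a random plant in $\mathcal C$ that differs from $(f,g,h)$ only in one component of $g$, such that every attack satisfies*
$$\mathbb P\Big(\max_{k\le T}\|x_k\|\ge r,\ \ \mathcal E_T<cN\Big)\le\alpha\qquad\text{for }T\le N^3 .\tag{4}$$
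*Moreover:*

1. *For fixed $\epsilon\in(0,1]$ and small $\sigma$, $T^*(\sigma,\epsilon)\ge c'N^2/\epsilon$. With Theorem 1, this gives $T^*(\sigma,\epsilon)=\Theta(N^2/\epsilon)$.*
2. *For $T=\lfloor c'N^2\rfloor$, there is a threshold test on $\sum_{k\le T}\|y_k\|^2$ with false-alarm probability at most $\alpha$. On the random plant, any attack reaches $\|x_k\|\ge r$ by time $T$ and passes this test with probability at most $3\alpha$.*

The proofs are in Appendices D and E. They allow the adversary to know $f$, $h$ and the unperturbed $g$, and hence the state.

## VI. The exact constant for linear plants with finite memory

Consider
$$y_k=\sum_{j=1}^{\ell}B_j\theta_{k-j}+\sigma d_k,\qquad B=[B_1\cdots B_\ell]\in\mathbb R^{q\times p\ell},\quad p>q .\tag{5}$$
This is (1) with $x_k=(\theta_{k-1},\dots,\theta_{k-\ell})$. It also describes the innovation of an ARX plant with internal noise and attacked actuators. In this section the adversary reads only $y$.

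Let $\mathcal T_j$ be the $q(\ell+j-1)\times pj$ matrix that maps a word of length $j$ to its whole response. Put
$$\nu=\lfloor q(\ell-1)/(p-q)\rfloor .$$
Call $B$ *regular* if $\mathcal T_{\nu+1}$ is onto and $\mathcal T_\nu$ is injective. The second condition is void if $\nu=0$. For generic $B$ all these Sylvester matrices have full rank [19], so generic plants are regular.

Fix a compact set $\mathcal B$ of regular plants with nonempty interior, and fix $0<r<\sqrt{R/(\nu+1)}$. Let $T^\circ(\sigma,\epsilon)$ be the least duration of an attack that, for every $B\in\mathcal B$, is $\epsilon$-stealthy and achieves $\max_k\|\theta_k\|\ge r$ with probability at least $1-1/L$.

**Theorem 3.** *For every fixed $\epsilon>0$,*
$$\lim_{\sigma\to0}\frac{T^\circ(\sigma,\epsilon)}{\log^2(1/\sigma)}=\frac{q(\ell+\nu)^2}{\epsilon}.$$

The proof is in Appendix F. The optimal attack is a slightly unstable integrator with a secret initial state and secret signs. Feedback stabilizes the directions that the sensors see, while an unseen direction keeps growing. The limit does not depend on $\mathcal B$. Knowing the model to any fixed accuracy therefore saves the adversary nothing at first order.

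## VII. Discussion

*Meaning of the rates.* In each case $N$ is the order of the metric entropy, at scale $\sigma$, of the corresponding functions of one variable [20]. The adversary has to learn a single curve, so the dimensions affect only the constants. Secrecy of a linear or analytic model delays the attack only polylogarithmically. A secret $C^s$ perturbation of one sensor, small in norm, forces a polynomial delay.

*Private randomness is necessary.* If $\theta_k$ is a function of $y_1,\dots,y_k$ alone, the chain rule gives $\mathcal D\ge\frac12\mathbb E\,\mathcal E_T$. The linear perturbation in Appendix E is admissible in all three classes and needs no bound on $T$. If such an attack succeeds with probability $1/2$ throughout a class with an interior plant, it therefore has $\mathcal D\ge cL$ on some plant, however slowly it proceeds.

*Scope.* The results are asymptotic in $\sigma$, and the constants in Theorem 1 may be large. The plant is time invariant and the target has fixed length. Nonlinear plants with process noise are not covered.

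## VIII. Conclusion

Under Assumptions 1–3, an adversary without the model can learn and carry out a tracking attack while remaining $\epsilon$-stealthy. At small noise the minimax time is of order $N^2/\epsilon$, where $N$ depends on the regularity of the plant. For generic linear plants with finite memory, the leading constant for one injection of fixed size is explicit. Exact constants for general state-space plants, and the effect of process noise on nonlinear plants, are not settled here.

## Appendix

### A. Proof of Lemma 1

Let $I$ be an interval and let a finite subset come within $|I|/(4D^2)$ of every point of $I$. Markov's inequality states that $\|\varphi'\|_I\le2D^2\|\varphi\|_I/|I|$ for polynomials of degree at most $D$. Hence $\|\varphi\|_I$ is at most twice the maximum of $|\varphi|$ on the subset.

By Hahn–Banach, evaluation at any $t\in I$ agrees on these polynomials with a combination of evaluations on the subset whose weights satisfy $\sum|\lambda_i|\le2$. Constant polynomials give $\sum\lambda_i=1$. If $\gamma$ is within $\delta\sigma/3$ of a vector polynomial of degree $D$ on $I$, the prediction error is at most $\delta\sigma$.

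Take blocks $I_i=[2^{-i}\tau,2^{1-i}\tau]$ for $1\le i\le i_0$. Choose $i_0=O(L)$ so that $\gamma(0)$ predicts $\gamma$ on $I_{i_0}$ within $\delta\sigma$. Set:

- linear case: $D_i=1$ and $\Delta=\infty$;
- analytic case: $D_i=\lceil3L/i\rceil$ and $\Delta=\infty$;
- smooth case: $D_i=s-1$ and $\Delta=c(\delta\sigma)^{1/s}$.

Split $I_i$ into $32D_i^2+\lceil4D_i^22^{-i}\tau/\Delta\rceil$ equal parts. The nodes are $0$ and the partition points. Their number is $O(N)$ in each case.

For a node $t\in(2^{-i}\tau,2^{1-i}\tau]$ with $i<i_0$, use $I=[t-\min(t/2,\Delta),t]\subset I_i\cup I_{i+1}$. The mesh in both blocks is at most $|I|/(4D_i^2)$, because $D_i\le2D_{i+1}$ and $D_i$ is constant when $\Delta<\infty$. So the earlier nodes in $I$ are dense enough.

It remains to approximate $\gamma$ on $I$ with degree $D_i$. In the linear case this is exact. In the analytic case, the Taylor polynomial at $0$ has error at most $C2^{-iD_i}\le C\sigma^2$. In the smooth case, the Taylor polynomial at $t$ has error at most $C\Delta^s\le\delta\sigma/3$. ∎

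### B. Proof of Lemma 2

We use two standard facts. First, let $\xi$ be standard Gaussian, let $X$ be independent of it, and let $X'$ be an independent copy of $X$. Jensen's inequality and the second moment of the likelihood ratio give
$$\mathrm{KL}(X+\xi\,\|\,\xi)\le\log\mathbb E\,e^{\langle X,X'\rangle}.\tag{6}$$
Second, the nominal law is a product. By the chain rule and convexity, $\mathcal D$ is at most the sum over frames of the expected conditional divergences, where we may condition on any information that includes the earlier outputs.

Condition on everything before a frame, so that its word $w$ is fixed. Earlier words ended at least $S-H$ steps before the frame. By Assumption 1, they change the state at step $k$ of the frame by at most $C\mu^{S+k}$. This proves the claim about readings.

The noiseless output of the frame, divided by $\sigma$, is a vector $X_U$ that depends on the offset $U$. It is the shifted and truncated response to $w$, plus a term of $\ell_1$ norm $O(\sigma^5)$. Put $a_k=\|g(x_k(w))\|/\sigma$, with $a_k=0$ for $k\le0$, and $\varrho(j)=\sum_ka_ka_{k+j}$. Then $\sum_{j\in\mathbb Z}\varrho(j)=A(w)^2$ and $A(w)\le C/\sigma$. Hence
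$$\langle X_U,X_{U'}\rangle\le\varrho(U-U')+C\sigma^4 .$$
Each value of $U-U'$ has probability at most $1/S$, and $\sum_j(e^{\varrho(j)}-1)\le e^{A(w)^2}$. By (6), the conditional divergence is at most $e^{A(w)^2}/S+C\sigma^4$. It is also at most $C/\sigma^2$.

Use the first bound on $\mathcal G$ and the second on $\mathcal G^c$. The outputs after the last frame add $O(\sigma^{10})$. ∎

### C. Proof of Theorem 1

We choose $\tau$ first, then $\delta$, then $C_1$ and $C_2$. By Lemma 1, the attack makes $Q=O(N)$ queries.

Let $\mathcal G$ be the event that the Gaussian part of every average in Step 1 has norm at most $\tau\sigma/(4\sqrt{pH})$, and that of every average in Step 2 has norm at most $C_1\sigma\sqrt L$. For large $C_1$, Gaussian tails give $\mathbb P(\mathcal G^c)\le\sigma^4$.

We work on $\mathcal G$ and use induction over the legs. The hypothesis is that there is a word $w^*$ with
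$$F(w^*)=(0,0,\bar t\bar z),\qquad e^*:=\|w_0-w^*\|=O(\sigma\sqrt L),\qquad\|w^*\|\le\rho\bar t/2+O(\sigma\sqrt L).$$
It holds in the first leg with $w^*=0$.

*The curve.* Let $J^*=D\Psi(w^*)$. Since $D\Psi$ is Lipschitz, $\|\hat J-J^*\|\le\tau$ for small $\sigma$. Since $x_H(w^*)=0$, we have $J^*=\operatorname{diag}(I,\mathcal O,I)\,DF(w^*)$. Thus $J^*$ has rank $n_F$, the same row space as $DF(w^*)$, and nonzero singular values at least $\kappa^2$. For small $\tau$ this gives $\|(\hat JP)^+\|\le2/\kappa^2$.

A unit vector in the range of $P$ has the form $\hat J^{\mathsf T}a$ with $\|a\|\le2/\kappa^2$. It therefore lies within $2\tau/\kappa^2$ of that row space. So the square matrix $DF(w^*)P$ has singular values at least $3\kappa/4$.

Apply the inverse function theorem to $u\mapsto F(w_0+Pu)$, using its holomorphic version in the analytic case. The derivative bounds are uniform over $\mathcal C$. There is thus an inverse with Lipschitz constant $2/\kappa$ on a ball of fixed radius about $F(w_0)$. For small $\tau$ we obtain a curve $\gamma(t)$, $|t|\le2\tau$, in $w_0+\operatorname{range}P$ with
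$$F(\gamma(t))=(0,0,(\bar t+t)\bar z),\qquad\|\gamma(0)-w_0\|\le Ce^*,\qquad\|\gamma'\|\le\rho/2 .$$
It has the regularity required by Lemma 1, and $\Psi(\gamma(t))=(0,(\bar t+t)\bar z)$.

*The errors.* All $w_j$ and $\tilde w_j$ lie in $w_0+\operatorname{range}P$. Put $e_j=\|w_j-\gamma(t_j)\|$, $\tilde e_j=\|\tilde w_j-\gamma(t_j)\|$ and $\zeta_j=\hat\Psi_j-\Psi(\tilde w_j)$. While $\tilde e_j\le\tau$, the segment from $\gamma(t_j)$ to $\tilde w_j$ lies in $\|w\|\le\rho$, and $\|D\Psi-\hat J\|\le C\tau$ on it. Since $P(\hat JP)^+\hat JP=P$, Lemma 1 and (2) give, for small $\tau$,
$$\tilde e_j\le\sum_{i<j}|\lambda_{ji}|e_i+\delta\sigma,\qquad e_j\le\tfrac14\tilde e_j+\frac2{\kappa^2}\|\zeta_j\| .\tag{7}$$
Hence $e_j\le\frac12\max_{i<j}e_i+O(\sigma\sqrt L)$. By induction on $j$, all errors are $O(\sigma\sqrt L)$, and the condition $\tilde e_j\le\tau$ persists. The hypothesis for the next leg holds with $w^*=\gamma(\tau)$.

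The number of legs is constant. So the last query tracks $\bar z$ within $O(\sigma\sqrt L)\le\sigma L$, and the attack succeeds on $\mathcal G$.

*Stealth.* Let $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$, which is a norm. Each $1_{\mathcal G}\|\zeta_j\|$ has $\psi_2$ norm at most $C\delta\sigma$. The weights in (7) are deterministic, so the same induction works in this norm. It shows that $1_{\mathcal G}e_j$, $1_{\mathcal G}\tilde e_j$ and $1_{\mathcal G}e^*$ have $\psi_2$ norm at most $C\delta\sigma$, with $C$ independent of $\delta$.

On $\mathcal G$, each queried word is within $\tilde e_j$, $e_J$ or $e^*+\sigma$ of an undetectable word. By Assumption 1, it has $A(w)\le C+Z$ on $\mathcal G$, where $\|Z\|_{\psi_2}\le C\delta$. For small $\delta$ this gives $\mathbb E[1_{\mathcal G}e^{A(w)^2}]\le C$.

For large $C_2$ we have $\mu^S\le\sigma^6$. Lemma 2 then yields $\mathcal D\le CQ/S+CQ\sigma^2\le\epsilon$ for small $\sigma$. The duration is $2SQ\le CN^2/\epsilon$. ∎

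### D. Proofs of Lemmas 3 and 4

*Lemma 3.* The noise $d_k$ is independent of $x_k$. So $\sigma^{-2}\sum_{k\le T}\|y_k\|^2$ has mean $qT+\mathbb E\mathcal E_T$. Without attack it is $\chi^2_{qT}$. For $0<t<1/2$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E\mathcal E_T\le\epsilon+qT\big(-\tfrac12\log(1-2t)-t\big)\le\epsilon+\frac{qTt^2}{1-2t}.$$
Choose $t/(1-2t)=\sqrt{\epsilon/(qT)}$. ∎

*Lemma 4.* The state $x_k$ is $\mathcal F_k$-measurable, because $f$ does not depend on $b$. The posterior density $\varpi$ of $b$ given $\mathcal F_k$ is proportional to the prior times a Gaussian likelihood. Therefore
$$-\nabla^2\log\varpi=\operatorname{diag}(\omega(b_i))+V_k,\qquad\omega(t)=\tfrac{\pi^2}2\sec^2\tfrac{\pi t}2,\qquad\mathbb E\,\omega(b_i)=\pi^2 .$$
Both $\varpi$ and $\nabla\varpi$ vanish on the boundary of the cube. Integration by parts under $\varpi$ shows that $\nabla\log\varpi$ has cross-covariance $-I$ with $b$, and second moment $\mathbb E[-\nabla^2\log\varpi\mid\mathcal F_k]$. The matrix Cauchy–Schwarz inequality gives
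$$\operatorname{Cov}(b\mid\mathcal F_k)\succeq\big(\operatorname{diag}(\mathbb E[\omega(b_i)\mid\mathcal F_k])+V_k\big)^{-1}.$$
Put $\Lambda_{ii}=\sup_k\mathbb E[\omega(b_i)\mid\mathcal F_k]$. Doob's maximal inequality gives the tail bound, and the first part of (3) follows. The second part follows by telescoping, using $\log\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$. ∎

### E. Proof of Theorem 2

We perturb only the first component of $g$, so $\Phi$ is a row with entries $\phi_1,\dots,\phi_D$. Put $t(x)=\|x\|^2/r^2$ and $t_k=t(x_k)$. Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small constant $\eta$, take:

- linear case: $\phi_i(x)=\eta x^{(i)}/\sigma$ and $D=n$;
- analytic case: $\phi_i(x)=\sigma^{-1/2}t(x)^i$ and $D=\lfloor\eta L\rfloor$;
- smooth case: $\phi_i(x)=\psi(Dt(x)-i+1)$ and $D=\lfloor\eta\sigma^{-1/s}\rfloor$.

The perturbation $\sigma\Phi b$ vanishes at $0$. In the norm of Assumption 2 it is at most $C\eta$, $\sigma^{1/2}C^D$ and $C\sigma D^s$, respectively. The last bound holds because at most one $\phi_i$ has nonzero derivatives at any point. For small $\eta$ and $\sigma$, all perturbed plants therefore lie in $\mathcal C$.

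By (3), every nonzero $\beta\in\mathbb R^D$ satisfies
$$v_k\ge\frac{(\Phi_k\beta)^2}{\beta^{\mathsf T}\Lambda\beta+\sum_{j<k}(\Phi_j\beta)^2}.\tag{8}$$
The determinant in (3) cannot increase when we discard times, discard coordinates or enlarge $\Lambda$.

In the linear and analytic cases, let $\Omega$ be the event that all $\Lambda_{ii}\le u:=2\pi^2D/\alpha$. In the smooth case, call $i$ *good* if $\Lambda_{ii}\le u:=4\pi^2/\alpha$, and let $\Omega$ be the event that at least half the indices are good. In all cases $\mathbb P(\Omega^c)\le\alpha/2$.

**Claim.** On $\Omega$, if $\max_{k\le T}t_k\ge1$, then $\sum_{k\le T}v_k\ge c_0N$ for a constant $c_0>0$.

*Linear case.* By (3), the sum is at least $\log(1+\eta^2r^2/(u\sigma^2))\ge L$ for small $\sigma$.

*Analytic case.* Split $[1/2,1)$ into $2D$ half-open intervals of length $1/(4D)$.

Suppose first that each interval contains some $t_k$. Using every second interval, pick visited values $a_1<\dots<a_D$ with $a_j-a_i\ge(j-i)/(4D)$. Then
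$$\det[a_j^{\,i}]_{i,j=1}^D\ge2^{-D}\prod_{j<D}\frac{j!}{(4D)^j}\ge e^{-CD^2},$$
with $C$ absolute. By (3), the sum is at least $D(L-\log u)-2CD^2$. This exceeds $DL/2$ for small $\eta$ and $\sigma$.

Suppose instead that an interval $[a,a+1/(4D))$ is missed. At the first $k$ with $t_k\ge a$, we have $t_k/a\ge1+1/(4D)$. Let $\beta$ be the coefficient vector of $\varphi(t)=t\,\mathrm T_{D-1}(t/a)$, where $\mathrm T_{D-1}$ is the Chebyshev polynomial. Then $\|\beta\|\le6^D$ and $|\varphi(t_j)|\le1$ for $j<k$. Also, for large $D$,
$$\varphi(t_k)\ge\tfrac14\big(1+(2D)^{-1/2}\big)^{D-1}\ge e^{\sqrt D/2}.$$
By (8), $v_k\ge e^{\sqrt D}/(\sigma u\,36^D+T)$. Since $\eta$ is small and $T\le L^6$, this exceeds $N$ for small $\sigma$. Only this step uses the bound on $T$.

*Smooth case.* Let $S_k$ be the set of good indices $i$ for which $k$ is the first time that $Dt_k\ge i$. Then $\sum_{k\le T}|S_k|\ge D/2$. Let $k_1<\dots<k_m$ be the times with $S_k\neq\emptyset$.

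For every $i\in S_k$ except the smallest, $\phi_i(x_k)=1$ and $\phi_i(x_j)=0$ for $j<k$. Taking $\beta$ to be the indicator of these indices in (8) gives $v_k\ge(|S_k|-1)/u$. Hence $\sum v_k\ge(D/2-m)/u$.

Next pick $i_a\in S_{k_a}$ for each $a$. These indices increase, and $Dt_{k_a}<i_{a+1}\le i_{a+2}-1$ whenever those indices exist. So the matrix $[\phi_{i_{a'}}(x_{k_a})]$, over odd $a$ and $a'$, is the lower triangular matrix of ones. Its inverse has norm at most $2$. By (3), $\sum v_k\ge\frac m2\log(1+\frac1{4u})$. One of the two bounds is at least $cD$, which proves the claim.

*Proof of (4).* Let $m_k$ be the first component of the perturbed $g(x_k)/\sigma$. The posterior of $b$ is log-concave. So $m_k$ given $\mathcal F_k$ is log-concave with variance $v_k$. When $v_k>0$, such a law has density at most $v_k^{-1/2}$ [21, Lemma 5.5]. Thus $\mathbb P(m_k^2<\chi v_k\mid\mathcal F_k)\le2\sqrt\chi$ for $\chi>0$.

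Put $\tilde v_k=\min\{v_k,(c_0N-\sum_{j<k}v_j)_+\}$. These weights are $\mathcal F_k$-measurable and sum to at most $c_0N$. Hence
$$\mathbb E\sum_{k\le T}\tilde v_k1\{m_k^2<\chi v_k\}\le2\sqrt\chi\,c_0N .$$
If $\sum v_k\ge c_0N$ and $\mathcal E_T<\chi c_0N/2$, the sum inside this expectation exceeds $c_0N/2$. That event has probability at most $4\sqrt\chi$. Taking $\chi=\alpha^2/64$ proves (4).

*Part 1.* Since $h$ is Lipschitz and $\bar z\ne0$, success implies $\max_{k\le T}\|x_k\|\ge r$ for a suitable fixed $r$. If $T>N^3$, the bound holds for small $\sigma$. Otherwise (4), with this $r$ and $\alpha=1/4$, gives $\mathbb E\mathcal E_T\ge cN/4$. Lemma 3 holds for each plant, so $T\ge c'N^2/\epsilon$.

*Part 2.* Write
$$\sigma^{-2}\sum_{k\le T}\|y_k\|^2-qT=\Big(\sum_{k\le T}\|d_k\|^2-qT\Big)+2\mathcal M+\mathcal E_T,\qquad\mathcal M=\sigma^{-1}\sum_{k\le T}\langle g(x_k),d_k\rangle .$$
Raise an alarm if this exceeds $cN/4$. By Chebyshev's inequality, the bracket has modulus at least $cN/4$ with probability at most $32qT/(cN)^2$. This is at most $\alpha$ for small $c'$, which bounds the false-alarm probability.

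The exponential martingale gives $\mathbb E\exp(-\mathcal M/4-\mathcal E_T/32)=1$. So the event $\{\mathcal E_T\ge cN,\ \mathcal M\le-\mathcal E_T/4\}$ has probability at most $e^{-cN/32}\le\alpha$. Outside these two events and the event in (4), reaching radius $r$ triggers the alarm. ∎

### F. Proof of Theorem 3

Put $d=q(\ell+\nu)$. In this proof, constants may depend on $\epsilon$.

#### 1) Upper bound

Write $\mathcal T=\mathcal T_{\nu+1}$. It has $d$ rows and $p(\nu+1)>d$ columns. By compactness, $\mathcal T\mathcal T^{\mathsf T}\succeq\kappa^2I$ on $\mathcal B$ for some $\kappa>0$.

Divide time into slots of length $\ell+\nu$. In slot $i$, inject $s_iw_i$, where $w_i$ is a word of length $\nu+1$ and $s_i$ is a fresh secret uniform sign. Responses from different slots do not overlap. The output of the slot, divided by $\sigma$, is $Y_i=s_iU_i$, where
$$U_i=e_i+\xi_i,\qquad e_i=\mathcal Tw_i/\sigma .$$
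The $\xi_i$ are independent standard Gaussian vectors, independent of the signs. The adversary knows $U_i$.

*Phase 1.* Use each coordinate vector, scaled by $\sigma L^{-1/2}$, in $\lceil L^{3/2}\rceil$ slots. By (6), a slot costs at most $\log\cosh\|e_i\|^2=O(L^{-2})$. The whole phase costs $o(1)$. Averaging gives an estimate $\hat{\mathcal T}$ whose entries have Gaussian errors of variance at most $L^{-1/2}$. Hence $\|\hat{\mathcal T}-\mathcal T\|\le\eta:=L^{-1/8}$, except with probability $Ce^{-cL^{1/4}}$.

*Phase 2.* Fix $\epsilon'<\epsilon$, and put $a=\epsilon'/(dL)$ and $\lambda=1+a$. Let $K=\hat{\mathcal T}^+$, let $u\in\ker\hat{\mathcal T}$ be a unit vector, and draw a secret $\zeta\sim\mathcal N(0,I_d)$. Run
$$w_0=\sigma\sqrt a\,(u+K\zeta),\qquad w_{i+1}=\lambda w_i-2a\sigma KU_i .\tag{9}$$
Since $u^{\mathsf T}K=0$, we have $u^{\mathsf T}w_i=\lambda^i\sigma\sqrt a$. End with the first slot $i_*$ in which this is at least $r\sqrt{\nu+1}$. That word contains an injection of norm at least $r$. As $i_*=(1+o(1))L/a$, the duration is $(1+o(1))\,q(\ell+\nu)^2L^2/\epsilon'$.

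The adversary stops early if $\|K\|>2/\kappa$, if $\|\zeta\|>L$, if some $\|U_i\|>L$ in Phase 2, or if the next word has norm above $\sqrt R$.

*An ideal process.* First consider the process that runs (9) without early stopping when $\|\hat{\mathcal T}-\mathcal T\|\le\eta$, and skips Phase 2 otherwise. Condition on an accurate Phase 1. Then $G:=\mathcal TK=I+O(\eta)$, $\|\mathcal Tu\|\le\eta$, and
$$e_{i+1}=\lambda e_i-2aGU_i=(\lambda I-2aG)e_i-2aG\xi_i .$$
We have $\|\lambda I-2aG\|\le1-a+Ca\eta$ and $\mathbb E\|e_0\|^2\le ad(1+C\eta)$. It follows that
$$\mathbb E\|e_i\|^2\le2ad(1+C\eta)\quad\text{for all }i.\tag{10}$$

Reveal to the detector all past signs and outputs, but not $\zeta$. Then $e_i$ is conditionally $\mathcal N(m_i,\Pi_i)$, where $\Pi_0=aGG^{\mathsf T}$ and $\Pi_{i+1}^{-1}=\lambda^{-2}(\Pi_i^{-1}+I)$. Thus
$$\Pi_i^{-1}=\frac I{\lambda^2-1}+\lambda^{-2i}\Big(\Pi_0^{-1}-\frac I{\lambda^2-1}\Big).$$
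This gives $\Pi_i\preceq(2a+a^2)I$ and $\operatorname{tr}\Pi_i\ge2ad(1-C\lambda^{-2i})$. With (10), we get
$$\mathbb E\|m_i\|^2=\mathbb E\|e_i\|^2-\operatorname{tr}\Pi_i\le Ca(\eta+\lambda^{-2i}).$$
Since $m_i$ is Gaussian, $\mathbb E\|m_i\|^4\le3(\mathbb E\|m_i\|^2)^2$.

The conditional law of $Y_i$ is the equal mixture of $\mathcal N(\pm m_i,I+\Pi_i)$. By (6), its divergence from $\mathcal N(0,I+\Pi_i)$ is at most $\frac12\|m_i\|^4$. Add the expected log-density ratio of $\mathcal N(0,I+\Pi_i)$ to $\mathcal N(0,I)$. The divergence of the mixture from $\mathcal N(0,I)$ is then at most
$$\tfrac12\|m_i\|^4+\tfrac12\|\Pi_i\|\,\|m_i\|^2+\tfrac14\|\Pi_i\|_F^2 .$$
Its mean is at most $da^2(1+C\eta+C\lambda^{-2i})$. Summing over $i\le i_*$, the ideal process has divergence at most $daL+o(1)=\epsilon'+o(1)$.

*Early stopping.* In the ideal process, $w_i$ is $\lambda^i\sigma\sqrt a\,u$ plus a vector in the range of $K$. Applying $\mathcal T$ bounds that vector and gives
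$$\|w_i\|\le(1+C\eta)\,r\sqrt{\nu+1}+C\sigma\|e_i\| .$$
By (10) and Gaussian tails, the real and ideal processes agree and complete Phase 2 outside an event $\mathcal A$ of probability $\beta\le Ce^{-cL^{1/4}}$. This gives the required success probability.

In the real process, the stopping rules give $\|e_0\|\le CL$ and $\|e_{i+1}\|\le C(L+\|\xi_i\|)$. Hence $Z=\sum\|Y_i\|^2$, summed over both phases, satisfies $\mathbb EZ^2\le L^C$.

Write the ideal and real output laws as $\mathsf P=(1-\beta)\mathsf P_0+\beta\mathsf P_1$ and $\tilde{\mathsf P}=(1-\beta)\mathsf P_0+\beta\tilde{\mathsf P}_1$. Let $\mathsf Q$ be the nominal law. The mutual information between $1_{\mathcal A}$ and the ideal output is at most the binary entropy $H_2(\beta)$. Therefore
$$(1-\beta)\,\mathrm{KL}(\mathsf P_0\|\mathsf Q)\le\mathrm{KL}(\mathsf P\|\mathsf Q)+H_2(\beta).$$
Each conditional output density is a mixture of shifted standard Gaussians, so $d\tilde{\mathsf P}/d\mathsf Q\le e^{Z/2}$. Hence $d\tilde{\mathsf P}_1/d\mathsf Q\le e^{Z/2}/\beta$. By convexity,
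$$\mathrm{KL}(\tilde{\mathsf P}\|\mathsf Q)\le\mathrm{KL}(\mathsf P\|\mathsf Q)+2H_2(\beta)+\tfrac12\sqrt{\beta\,\mathbb EZ^2}\le\epsilon'+o(1).$$
Outputs after the last slot are pure noise. Letting $\epsilon'\uparrow\epsilon$ proves the upper bound.

#### 2) Lower bound

By the upper bound, we may assume $T\le CL^2$. Let $W=\sum_{k\le T+\ell}x_kx_k^{\mathsf T}$, which includes every nonzero window $x_k$ of the input.

**Claim.** Fix $\alpha\in(0,1)$. Suppose $B\in\mathcal B$, $\max_k\|\theta_k\|\ge r$ and $\operatorname{tr}(BWB^{\mathsf T})\le\sigma^2L^2$. For small $\sigma$, uniformly in $B$ and the input, $W$ has at least $\ell+\nu$ eigenvalues of size at least $\sigma^\alpha$.

Suppose the claim fails along a sequence $\sigma\to0$. Let the rows of $E=[E_1\cdots E_\ell]$ be an orthonormal basis of the span of the eigenvectors with eigenvalues below $\sigma^\alpha$. Then $\dim\ker E<\ell+\nu$. The rows of $B$ are within $\sigma^{1-\alpha/2}L$ of the row space of $E$. Along a subsequence, $E\to\bar E$ and $B\to\bar B\in\mathcal B$, with $\ker\bar E\subset\ker\bar B$ and $\dim\ker\bar E<\ell+\nu$.

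Put $E(z)=\sum_jE_jz^j$ and $\theta(z)=\sum_k\theta_kz^k$. Since $\sum_k\|Ex_k\|^2\le C\sigma^\alpha$, we have $\|E(z)\theta(z)\|\le C\sigma^{\alpha/2}L$ on the unit circle. On that circle $\|\theta(z)\|$ reaches $r$, and $\|\theta'(z)\|\le T^2\sqrt R$. So $\|\theta(z)\|\ge r/2$ on an arc of length $c/T^2$.

On this arc, every $p\times p$ minor of $E(z)$ is $O(\sigma^{\alpha/2}L)$. The minors have bounded degree. By Lagrange interpolation, their coefficients are $O(\sigma^{\alpha/2}L^C)$, which tends to $0$. Thus $\bar E(z)$ has rank below $p$ over $\mathbb R(z)$, and it has a nonzero polynomial null vector. Equivalently, some nonzero finite word has all its windows in $\ker\bar E$.

Take a shortest such word $\vartheta$, supported on $[0,\nu']$. The plant $\bar B$ annihilates it and is regular, so $\nu'\ge\nu$. Its $\ell+\nu'$ windows $x_1,\dots,x_{\ell+\nu'}$ lie in a space of smaller dimension. They therefore satisfy a nontrivial relation $\sum_kc_kx_k=0$.

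Define $\vartheta'_j=\sum_kc_k\vartheta_{j+k}$. This sequence is nonzero, being a convolution of nonzero finite sequences. All its windows lie in $\ker\bar E$. It is supported on $[-\ell-\nu',\nu'-1]$ and vanishes on $[-\ell,-1]$. No window meets both sides of this gap. Each side is thus a word of length at most $\nu'$ with all windows in $\ker\bar E$, and one side is nonzero. This contradicts minimality and proves the claim.

Now choose a cube of half-width $\eta_0$ inside $\mathcal B$, and apply Lemma 4 with $\Phi(x)=(\eta_0/\sigma)\,I_q\otimes x^{\mathsf T}$. Lemma 3 gives $\mathbb E\mathcal E_{T+\ell}\le CL$. So with probability $1-o(1)$, the hypotheses of the claim hold and all $\Lambda_{ii}\le L$. A second moment is at least the variance, so (3) gives
$$\mathbb E\mathcal E_{T+\ell}\ge\mathbb E\sum_{k\le T+\ell}v_k\ge(1-o(1))\,q(\ell+\nu)\log\frac{\eta_0^2\sigma^\alpha}{L\sigma^2}=(2-\alpha-o(1))\,dL .$$
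By Lemma 3, the left side is at most $2\sqrt{q(T+\ell)\epsilon}+2\epsilon$. Let $\sigma\to0$ and then $\alpha\to0$. This yields
$$\liminf_{\sigma\to0}\frac{T^\circ}{L^2}\ge\frac{d^2}{q\epsilon}=\frac{q(\ell+\nu)^2}{\epsilon}.\qquad∎$$
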